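\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}

\newcommand{\XX}{{\mathfrak X}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ud}{\underline{d}}
\newcommand{\uN}{\underline{N}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}

\title[Risk of Markovian stick-breaking priors]{On the risk of Markovian stick-breaking priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In \cite{LS}, Lippitt and Sethuraman proposed the Markovian stick-breaking measure with generator $G$ as a prior which smooths categorical data along a network, and left open where and how well it performs. We answer this question for finite reversible networks. Up to logarithmic factors, the posterior risk from $n$ observations is at most the roughness of the truth plus $d_n/n$, where both the roughness and the effective dimension $d_n$ are read from the matrix $(I-G/n)^{-1}$. A lower bound, valid for every data set, matches the dimension term on homogeneous networks. On such networks, the sample size needed to learn a smooth distribution is, up to logarithms, the ratio of the hitting time to the relaxation time. For histograms with a prior on the smoothing strength, the posterior adapts at nearly minimax rates to H\"older smoothness $\beta\le1$ in dimensions one and two. On fine grids of dimension three or more, every strength misses the minimax rate by a power of $n$. The main step shows that the marginal likelihood, a sum over Hamiltonian paths through the data, lies between two Good--Gaskins penalized likelihoods.
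\end{abstract}

\maketitle

\section{Introduction}

Let $\XX$ be a finite set of categories, and let $Y^n=(Y_1,\ldots,Y_n)$ be a sample from an unknown probability mass function $p$ on $\XX$. When $\XX$ is large compared with $n$, recovering $p$ requires sharing information between related categories. A Dirichlet prior cannot express such relations, since the labels $T_j$ in its stick-breaking form $\sum_jP_j\delta_{T_j}$ are independent \cite{JS}. In the Markovian stick-breaking measure MSB$(G)$ of Dietz, Lippitt and Sethuraman \cite{DLS}, the labels instead form a Markov chain, specified by a generator $G$ with stationary distribution $\mu$.

Lippitt and Sethuraman \cite{LS} proposed this measure as a prior, with $G$ recording a weighted network of affinities. They computed its prior and posterior moments, proved consistency when $\XX$ and $G$ are fixed, and displayed a smoothing effect on samples of size at most six. They closed with the problem of determining the scope and performance of these priors on different networks. Consistency on a fixed space says little about this problem, as it holds equally for priors which do not smooth. One needs bounds which are uniform in the network.

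The aim of this article is to give such bounds for all reversible $G$. They are expressed through the stochastic matrix $K_n=(I-G/n)^{-1}$. Let $\rho_n(p)$ be half the mean square change of $\sqrt{p/\mu}$ in one stationary step of $K_n$, and let $d_n$ and $\ud_n$ be the largest and smallest values of $K_n(x,x)/\mu_x$. Our main result, Theorem \ref{thm_main}, says that for bounded $p/\mu$,
$$\min\Big\{1,\frac{\ud_n}{n}\Big\}\ \lesssim\ \text{posterior squared Hellinger risk}\ \lesssim\ \rho_n(p)+\frac{d_n}{n}.$$
The upper bound loses logarithmic factors, and the lower bound holds once $\ud_n$ exceeds a constant. Neither the number of categories nor the size of the jump rates enters otherwise. Theorem \ref{thm_adapt} shows that a prior on the strength of $G$ balances the two terms automatically.

These bounds identify the networks on which the prior works. On a vertex-transitive network, the sample size at which it begins to learn is, up to logarithms, the hitting time divided by the relaxation time (Corollary \ref{cor_threshold}). On a grid with $m^D$ bins, the prior is a nearly minimax histogram smoother when $D\le2$. When $D\ge3$, its best rate over $\beta$-H\"older densities, in the relevant range of $m$, is $(m^{D-2}/n)^{\beta/(1+\beta)}$, which deteriorates as the grid is refined (Corollary \ref{cor_grid}). The dividing line is thus that between recurrence and transience of the simple random walk.

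The closest statistical results concern Gaussian and related priors for regression on graphs. Kirichenko and van Zanten \cite{KZ} assume a power law for the Laplacian eigenvalues, and Rosa and Rousseau \cite{RR} treat random geometric graphs. The Gaussian theory rests on small ball estimates and Borell's inequality \cite{VZ}, and we have to find substitutes for both. Here the prior is a discounted occupation measure of a Markov chain. For occupation measures, Brydges, van der Hofstad and K\"onig \cite{BHK} proved finite-time versions of the Donsker--Varadhan upper bound \cite{DV}, with an error growing with the number of states. We need lower bounds as well, with an error of the order of the effective dimension. Theorem \ref{thm_marginal} provides them, in terms of the penalized likelihood of Good and Gaskins \cite{GG}. Other work on MSB$(G)$ concerns gene expression models \cite{LST}, while the similarly named processes of \cite{GLMP} place the Markov dependence in the stick lengths. We know of no earlier risk bounds for MSB$(G)$ which are uniform in the network.

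Section \ref{sec_def} contains the definitions, and Section \ref{sec_results} the general results. In Section \ref{sec_use}, we apply them to the types of networks proposed in \cite{LS}. The two longer proofs are in Sections \ref{sec_marginal} and \ref{sec_lower}.

\section{Definition of the prior, its dimension, and its risk}
\label{sec_def}

Throughout, $2\le|\XX|<\infty$, and $G$ is an irreducible generator on $\XX$ which is reversible: $\mu_xG_{xy}=\mu_yG_{yx}$. The letters $C,c$ denote positive universal constants, which may change between appearances. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$, and $\KL$ for relative entropy. The Hellinger distance is given by $h(p,q)^2=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. Recall that $h^2$ is convex and at most $2$, and that $\|p-q\|_{TV}\le h(p,q)$.

\begin{defi}[MSB$(G)$, \cite{DLS,LS}]
Take $\theta\ge\max_x|G_{xx}|$. Let $(T_j)_{j\ge1}$ be a stationary chain with kernel $I+G/\theta$, and let $(X_j)_{j\ge1}$ be an independent sequence of i.i.d.\ Beta$(1,\theta)$ variables. Then MSB$(G)$ is the law of $\nu=\sum_jP_j\delta_{T_j}$, where $P_j=X_j\prod_{i<j}(1-X_i)$.
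\end{defi}

The variables $-\log(1-X_j)$ are exponential with rate $\theta$. Holding $T_j$ for these times produces the stationary continuous-time chain $Z$ with generator $G$, and
\begin{equation}\label{occupation}
\nu=\int_0^\infty e^{-t}\delta_{Z_t}\,dt.
\end{equation}

\begin{defi}[Dimension and roughness]
For $s>0$, let $K_s=(I-G/s)^{-1}$, and set
$$d_s=\max_x\frac{K_s(x,x)}{\mu_x},\qquad \ud_s=\min_x\frac{K_s(x,x)}{\mu_x}.$$
For a mass function $p$, with $\phi=\sqrt{p/\mu}$, set $J(p)=\langle\phi,-G\phi\rangle$ and
$$\rho_s(p)=\langle\phi,(I-K_s)\phi\rangle=\frac12\sum_{x,y}\mu_xK_s(x,y)\big(\phi(x)-\phi(y)\big)^2.$$
\end{defi}

Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-G$, with orthonormal eigenfunctions $v_0=1,v_1,\ldots$, and write $\lambda=\lambda_1$. The Green function
\begin{equation}\label{green}
g_s(x,y)=\frac{K_s(x,y)}{s\mu_y}=\int_0^\infty e^{-st}\,\frac{e^{tG}(x,y)}{\mu_y}\,dt=\sum_k\frac{v_k(x)v_k(y)}{s+\lambda_k}
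\end{equation}
is positive and symmetric. We see that $sg_s(x,x)$ is nondecreasing in $s$, that $\rho_s(p)\le J(p)/s$, and that $1\le\ud_s\le\tr K_s\le d_s$. On a vertex-transitive network, $\ud_s=d_s=\sum_ks/(s+\lambda_k)$.

\begin{defi}[Risk]
Given a prior for $\nu$, let $M(y^n)=\E\prod_{i=1}^n\nu(y_i)$ be the marginal likelihood. The risk at $p$ is
$$R_n(p)=\sum_{y^n}p^{n}(y^n)\,\E\big[h(\nu,p)^2\,\big|\,Y^n=y^n\big],$$
where $p^n$ is the $n$-fold product of $p$, and the conditional expectation refers to the posterior.
\end{defi}

An upper bound on $R_n(p)$ gives a rate of posterior contraction and, by convexity, also bounds the risk of the posterior mean.

We record two standard tools. For positive $\phi$, the tangent line inequality gives
\begin{equation}\label{convex}
G(\phi^a)\ge a\phi^{a-1}G\phi\ \ \text{ if }a\ge1,\qquad G(\phi^a)\le a\phi^{a-1}G\phi\ \ \text{ if }0<a\le1.
\end{equation}
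Next, suppose $F_t(x)>0$ is adapted to $Z$, and is continuous and piecewise $C^1$ in $t$. Then
\begin{equation}\label{martingale}
\E\left[F_t(Z_t)\exp\left(-\int_0^t\frac{\partial_uF_u+GF_u}{F_u}(Z_u)\,du\right)\right]\le\E F_0(Z_0),
\end{equation}
because, by the product rule, the bracket is a nonnegative local martingale.

\section{Results on risk, marginal likelihood, and adaptation}
\label{sec_results}

The following bounds hold for every $n\ge1$. In particular, $\XX$, $G$ and $p$ may all depend on $n$.

\begin{theorem}\label{thm_main}
Let the prior be MSB$(G)$. Let $p$ be any mass function, and put $B=\max_xp(x)/\mu_x$.
\begin{enumerate}
\item[(a)] With $L=\log\big(3nB(1+1/\lambda)\big)$,
$$R_n(p)\le C\Big(L\,\rho_n(p)+L^3\,\frac{d_n}{n}\Big).$$
\item[(b)] There is a universal $C_0$ such that, if $\ud_n\ge C_0B$, then for every $y^n\in\XX^n$,
$$\E\big[h(\nu,p)^2\,\big|\,Y^n=y^n\big]\ge c\,\min\Big\{1,\frac{\ud_n}{Bn}\Big\}.$$
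\end{enumerate}
\end{theorem}

Part (b) is proved in Section \ref{sec_lower}. Part (a) is deduced below from three statements. The first and most important is proved in Section \ref{sec_marginal}.

\begin{theorem}\label{thm_marginal}
Let the prior be MSB$(G)$, and put $L_0=\log\big(3nd_n(1+1/\lambda)\big)$. For every $y^n\in\XX^n$,
\begin{align*}
\log M(y^n)&\ge\max_q\Big\{\sum_{i=1}^n\log q(y_i)-J(q)\log_2(2n)\Big\}-Cd_nL_0^3,\\
\log M(y^n)&\le\max_q\Big\{\sum_{i=1}^n\log q(y_i)-n\log\big(1+J(q)/n\big)\Big\}+Cd_nL_0^2,
\end{align*}
where the maxima are over all mass functions $q$.
\end{theorem}

For a tridiagonal generator, $J(q)$ is a discretization of the Good--Gaskins penalty $\int((\sqrt q)')^2$. The logarithm multiplying $J(q)$ cannot be removed. Indeed, for the Beta$(\sqrt n,\sqrt n)$ prior on two states and constant data, $J\le\sqrt n$, whereas $-\log M(y^n)$ is of order $\sqrt n\log n$.

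The second statement takes the place of Borell's inequality. It says that a draw from the prior is unlikely to be much rougher than $d_n/n$.

\begin{prop}\label{prop_rough}
Let $\nu\sim$ MSB$(G)$ and $\phi=\sqrt{\nu/\mu+d_n/n}$. Then
$$\E\exp\big(n\langle\phi,(I-K_n)\phi\rangle\big)\le(1+n/d_n)^{d_n}.$$
\end{prop}

\begin{proof}
Put $\gamma=d_n/n$, and define
$$\phi_t(x)^2=\gamma+\frac1{\mu_x}\int_0^te^{-u}\one(Z_u=x)\,du,\qquad \psi_t=K_n\phi_t,\qquad \Phi_t=n\langle\phi_t,(I-K_n)\phi_t\rangle.$$
Note that $\Phi_0=0$ and $G\psi_t=n(\psi_t-\phi_t)$. At time $t$, abbreviate $z=Z_t$, $a=e^{-t}$ and $r=\phi_t(z)/\psi_t(z)$. Only the coordinate $\phi_t(z)$ is changing, and its derivative is $a/(2\mu_z\phi_t(z))$. Since $K_n(z,z)\le n\gamma\mu_z$, we find
$$\partial_t\Phi_t=na\Big(1-\frac1r\Big),\qquad \frac{G\psi_t}{\psi_t}(z)=n(1-r),\qquad 0\le\partial_t\log\psi_t(z)\le\frac{na\gamma r}{2\phi_t(z)^2}.$$
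Let $F_t=(\psi_t/\sqrt\gamma)^{a}$, so that $F_t\ge1$ and $F_0=1$. As $a\le1$ is decreasing, $\partial_t\log F_t\le\partial_t\log\psi_t$. Hence, by \eqref{convex},
$$-\frac{\partial_tF_t+GF_t}{F_t}(z)\ \ge\ na\Big(r-1-\frac{\gamma r}{2\phi_t(z)^2}\Big)\ \ge\ \partial_t\Phi_t-\frac{na\gamma}{\phi_t(z)^2}.$$
The last inequality is equivalent to $r+1/r-2\ge(r-2)\gamma/(2\phi_t(z)^2)$, which holds because $\phi_t^2\ge\gamma$. Finally, by Jensen's inequality,
$$\int_0^\infty\frac{e^{-t}\,dt}{\phi_t(Z_t)^2}=\sum_x\mu_x\log\Big(1+\frac{\nu(x)}{\gamma\mu_x}\Big)\le\log(1+1/\gamma).$$
Thus \eqref{martingale} gives $\E e^{\Phi_t}\le(1+1/\gamma)^{n\gamma}$. Let $t\uparrow\infty$.
\end{proof}

The third statement is a version in expectation of the usual contraction theorem \cite{GGV}. We include the proof, which uses Walker's square root argument \cite{Walker}.

\begin{prop}\label{prop_general}
Let $\Pi$ be a prior with positive marginal likelihood $M$, and let $t_0\ge1$. Suppose, for each $t\ge t_0$, there are at most $e^{7t}$ measurable sets, each of Hellinger diameter at most $13\sqrt{t/n}$, whose union has prior probability at least $1-3e^{-t}$. Then
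$$R_n(p)\le C\big(t_0+\KL(p^n\|M)\big)/n.$$
\end{prop}

\begin{proof}
Let $\E_p$ denote expectation for $Y^n\sim p^n$, and put $U_i(A)=\int_A\prod_{j\le i}(\nu/p)(Y_j)\,\Pi(d\nu)$. Suppose $A$ lies in a closed convex set at distance at least $\epsilon$ from $p$. Then $U_{i+1}(A)=U_i(A)(q/p)(Y_{i+1})$, where $q$ belongs to that convex set and depends only on $Y^i$. Successive conditioning gives $\E_p\sqrt{U_n(A)}\le(1-\epsilon^2/2)^n$.

Let $A_t=\{\nu:h(\nu,p)>17\sqrt{t/n}\}$. Each covering set which meets $A_t$ lies in a closed Hellinger ball at distance at least $4\sqrt{t/n}$ from $p$. On the uncovered set we use $\E_pU_n(A)\le\Pi(A)$. Therefore
$$\E_p\sqrt{U_n(A_t)}\le\sqrt3e^{-t/2}+e^{7t-8t}\le3e^{-t/2},$$
and $U_n(A_t)\le e^{-t/2}$ except with probability at most $3e^{-t/4}$. With $\Gamma=\log(p^n/M)(Y^n)$, we have $\Pi(A_t|Y^n)=e^\Gamma U_n(A_t)$. So,
$$\frac{nR_n(p)}{17^2}=\int_0^\infty\E_p\Pi(A_t|Y^n)\,dt\le t_0+12+\E_p\int_0^\infty\min\{1,e^{\Gamma-t/2}\}\,dt\le t_0+14+2\E_p\Gamma_+.$$
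Since $\E_p\Gamma_-\le\E_pe^{-\Gamma}\le1$, we have $\E_p\Gamma_+\le\KL(p^n\|M)+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}(a)]
We first verify the covering hypothesis with $t_0=d_n\log(3n)$. For $\phi$ as in Proposition \ref{prop_rough}, we have $\|\phi-\sqrt{\nu/\mu}\|^2\le d_n/n$. As $0\le I-K_n\le I$, this gives $n\rho_n(\nu)\le2n\langle\phi,(I-K_n)\phi\rangle+2d_n$. Hence, for $t\ge t_0$, the event $\rho_n(\nu)\le6t/n$ has prior probability at least $1-e^{-t}$.

On this event, $\sqrt{\nu/\mu}$ is within $\sqrt{12t/n}$ of the unit ball of the span of $\{v_k:\lambda_k\le n\}$. This span has dimension at most $2\tr K_n\le2d_n$, so its unit ball has an $n^{-1/2}$-net of size at most $(1+2\sqrt n)^{2d_n}\le e^{2t}$. Consequently, for $t\ge d_n\log(3n)$,
\begin{equation}\label{cover}
\text{at most $e^{2t}$ sets of diameter at most $9\sqrt{t/n}$ carry prior mass at least $1-e^{-t}$.}
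\end{equation}

If $d_n>n$, the assertion is trivial. It remains to show that
\begin{equation}\label{regret}
\KL(p^n\|M)\le C\big(nL\rho_n(p)+L^3d_n\big)\quad\text{when }d_n\le n.
\end{equation}
In this case $L_0\le2L$. By Theorem \ref{thm_marginal}, for every $q$,
\begin{equation}\label{regret_q}
\KL(p^n\|M)\le n\KL(p\|q)+J(q)\log_2(2n)+Cd_nL_0^3.
\end{equation}
Write $\rho=\rho_n(p)$. If $\rho>1/4$, take $q=\mu$, for which $\KL(p\|q)\le\log B$ and $J(q)=0$.

Otherwise, let $\phi=\sqrt{p/\mu}$, $\psi=K_n\phi+n^{-1/2}$ and $q=\mu\psi^2/\|\psi\|^2$. Expanding in eigenfunctions shows that
$$\|\phi-K_n\phi\|^2+n^{-1}\langle K_n\phi,-GK_n\phi\rangle=\rho.$$
Hence $\|\psi\|\ge\|K_n\phi\|\ge1/2$ and $J(q)\le4n\rho$. Now use $\log\|\psi\|^2\le\|\psi\|^2-1$, together with the elementary bound $u^2\log u^2-u^2+1\le C(1+\log_+u)(u-1)^2$ at $u=\phi/\psi\le\sqrt{nB}$. We get
$$\KL(p\|q)\le\big\langle1,\ \phi^2\log(\phi^2/\psi^2)-\phi^2+\psi^2\big\rangle\le CL\|\phi-\psi\|^2\le CL(\rho+1/n).$$
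This proves \eqref{regret}, and Proposition \ref{prop_general} applies.
\end{proof}

We next consider the strength of the prior. If $G$ is replaced by $(n/s)G$, then $K_n$ is replaced by $K_s$, and the two terms in Theorem \ref{thm_main}(a) become $\rho_s(p)$ and $d_s/n$. To balance them without knowing $p$, put $s_k=2^k\lambda$, and define the \emph{mixed prior} on the network $G$ as
$$\sum_{k\ge0}\pi_k\,{\rm MSB}\big((n/s_k)G\big),\qquad\pi_k\propto4^{-k}(3n)^{-d_{s_k}}.$$

\begin{theorem}\label{thm_adapt}
For the mixed prior and every $p$, with $B=\max_xp(x)/\mu_x$,
$$R_n(p)\le C\inf_{k\ge0}\ \big(k+\log(3nB)\big)^3\Big(\rho_{s_k}(p)+\frac{d_{s_k}}n\Big).$$
\end{theorem}

\begin{proof}
Put $t_k=d_{s_k}\log(3n)$, a nondecreasing sequence. Then $4^{-k}e^{-t_k}\le\pi_k\le4^{-k}e^{t_0-t_k}$. Given $t\ge t_0$, retain the components with $k\log2+t_k\le2t$. There are at most $1+3t\le e^{3t}$ of them, and the others have total weight at most $\sum_k2^{-k}e^{t_0-2t}\le2e^{-t}$. Applying \eqref{cover} at level $2t$ to each retained component verifies the hypothesis of Proposition \ref{prop_general}.

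Fix $k$. We may assume $d_{s_k}\le n$. If $M_k$ is the marginal likelihood of the $k$th component, then $\KL(p^n\|M)\le\KL(p^n\|M_k)+k\log4+t_k$. That component has spectral gap $n2^{-k}$, so \eqref{regret} finishes the proof.
\end{proof}

Theorem \ref{thm_main}(b) gives the cost of a prior which is too weak. A prior which is too strong pays instead by missing oscillations whose eigenvalue is well above $n$.

\begin{prop}\label{prop_bias}
Let the prior be MSB$(G)$. Suppose $-G\chi=\Lambda\chi$, where $\Lambda>0$ and $|\chi|\le1$. Let $p=(1+\alpha\chi)\mu$ with $0<\alpha\le1$. Then
$$\sqrt{R_n(p)}\ \ge\ \frac{\alpha\|\chi\|^2}2-\Big(\frac{n\alpha^2+Cd_nL_0^3}{\Lambda}\Big)^{1/2}.$$
\end{prop}

\begin{proof}
Let $\kappa=n\alpha^2+Cd_nL_0^3$. Taking $q=\mu$ in \eqref{regret_q}, which holds whatever the value of $d_n$, gives $\KL(p^n\|M)\le\kappa$. We may assume $\kappa\le\Lambda/4$, so that $u=\sqrt{\kappa\Lambda}\le\Lambda/2$.

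The function $F_t=1+ue^{-t}\chi/(\Lambda+1)$ is at least $1/2$, and satisfies $\partial_tF_t+GF_t=-ue^{-t}\chi$ and $\chi/F_t\ge\chi-2ue^{-t}/\Lambda$. Also $\E F_0(Z_0)=1$. Write $\nu(\chi)=\sum_x\nu(x)\chi(x)$. By \eqref{occupation}, \eqref{martingale} and Fatou's lemma, $\E e^{u\nu(\chi)}\le e^{u^2/\Lambda}=e^\kappa$.

Let $\Theta$ be the posterior mean of $\nu(\chi)$. Jensen's inequality gives $\sum_{y^n}M(y^n)e^{u\Theta(y^n)}\le e^\kappa$. The entropy inequality then yields $u\E_p\Theta\le\KL(p^n\|M)+\kappa\le2\kappa$. The result follows, since $p(\chi)=\alpha\|\chi\|^2$ and $|p(\chi)-\nu(\chi)|\le2h(\nu,p)$.
\end{proof}

\section{On the networks for which the MSB$(G)$ prior works}
\label{sec_use}

We now apply these results to the Dirichlet graphs, contingency tables and geometric graphs considered in \cite[Section 4]{LS}.

\medskip\noindent\textbf{The sample size needed.}
Let $\tau_x$ be the hitting time of $x$ by the stationary chain $Z$. It is classical that $\E\tau_x=\sum_{k\ge1}v_k(x)^2/\lambda_k$; see \cite[Chapter 3]{AF}. Put
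$$N=\lambda\max_x\E\tau_x,\qquad\uN=\lambda\min_x\E\tau_x.$$
These ratios of hitting time to relaxation time do not change when $G$ is multiplied by a constant. Averaging over $\mu$ shows $N\ge1$, and \eqref{green} gives
\begin{equation}\label{hitting}
\frac{s\uN}{s+\lambda}\le\ud_s\le d_s\le1+\frac{sN}\lambda.
\end{equation}

\begin{corr}\label{cor_threshold}
Let $p$ be a mass function, $B=\max_xp(x)/\mu_x$, and $\epsilon=\|p-\mu\|_{TV}$.
\begin{enumerate}
\item[(a)] For the mixed prior, $R_n(p)\le C\log^3(3nB)\,\big(1+J(p)/\lambda\big)\sqrt{N/n}$.
\item[(b)] There is a universal $c_0>0$ such that, if $n\le c_0\,\epsilon\uN/(B\log(3N))$, then for every $w>0$ and every $y^n$, the posterior from MSB$(wG)$ satisfies $\E[h(\nu,p)^2|Y^n=y^n]\ge c\,\epsilon^2$.
\end{enumerate}
\end{corr}

Since (b) holds for all $w$ and $y^n$, it also covers every prior on $w$, and every choice of $w$ based on the data. Below the threshold, none of these improves on the prior guess $\mu$ by more than a constant factor, when the error of that guess is measured in total variation.

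\begin{proof}
For (a), we may assume $n\ge N$. We have $\rho_{s_k}(p)\le2^{-k}J(p)/\lambda$ and, by \eqref{hitting}, $d_{s_k}\le2^{k+1}N$. Take $2^k$ within a factor $2$ of $\sqrt{n/N}$ in Theorem \ref{thm_adapt}.

For (b), we may take $w=1$. For small $c_0$, the hypothesis implies $1/N\le\epsilon/4$. Put $t_*=\lambda^{-1}\log(3N^2)$. If $2nt_*>\epsilon/4$, then \eqref{hitting} gives
$$\ud_n\ge\frac{\epsilon\uN}{9\log(3N^2)}\ge\frac{Bn}{18c_0},$$
and Theorem \ref{thm_main}(b) applies.

Suppose instead that $2nt_*\le\epsilon/4$. By Hermon \cite[Theorem 1]{Hermon}, $|e^{tG}(x,y)/\mu_y-1|\le Ne^{-\lambda t}$ for all $x,y$ and $t\ge1/\lambda$. For $t\ge t_*$, this is at most $\eta=1/(3N)$. So, if $t$ is at distance at least $t_*$ from each of the distinct times $t_1,\ldots,t_n$, the Markov property gives
$${\mathbb P}\big(Z_t=x\,\big|\,Z_{t_i}=y_i,\ 1\le i\le n\big)\ge\frac{(1-\eta)^2}{1+\eta}\,\mu_x\ge(1-1/N)\mu_x.$$
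The excluded values of $t$ have Lebesgue measure at most $2nt_*$. Integrating by means of \eqref{occupation}, we obtain $\E[\nu(x)|Y^n=y^n]\ge(1-\epsilon/2)\mu_x$ for each $x$. The posterior mean is then within $\epsilon/2$ of $\mu$ in total variation, and so at least $\epsilon/2$ from $p$. The claim follows by convexity.
\end{proof}

\textit{Dirichlet graphs and contingency tables.} A Dirichlet prior with uniform mean has $N=\uN=|\XX|-1$. For a table with $k$ factors of $l$ levels each, the network proposed in \cite{LS} joins cells which differ in exactly one factor. It is vertex-transitive, with distinct eigenvalues $0,\lambda,\ldots,k\lambda$, and so $N=\uN\ge(l^k-1)/k$. Up to logarithms of the table size, this prior therefore needs as many observations as there are cells, just as the Dirichlet prior does.

\medskip\noindent\textbf{Histogram smoothing.}
Divide $[0,1]^D$ into $m^D$ equal bins, $m\ge2$, indexed by $\XX=\{1,\ldots,m\}^D$. Let $G$ have rate $m^2$ between nearest neighbors and no other jumps. For $D=1$, this is the tridiagonal generator of \cite{LS}. Fix $0<\beta\le1$ and $H\ge1$, and let $\mathcal H$ consist of the bin probabilities of the densities $f$ which satisfy
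$$|\sqrt{f(t)}-\sqrt{f(t')}|\le H|t-t'|^\beta.$$
In the rest of this section, constants may depend on $D$, $\beta$ and $H$. The minimax squared Hellinger risk for these densities is of order $n^{-2\beta/(2\beta+D)}$ (cf.\ \cite{YB}). Binning changes a density by $O(m^{-\beta})$ in Hellinger distance, so this is also the minimax rate over $\mathcal H$ once $m\ge Cn^{1/(2\beta+D)}$.

\begin{corr}\label{cor_grid}
\begin{enumerate}
\item[(a)] Let $D\in\{1,2\}$. The mixed prior, which depends on neither $\beta$ nor $H$, satisfies for all $m$ and $n$
$$\sup_{p\in\mathcal H}R_n(p)\le C\log^3(3n)\,\log^{D-1}(2m)\ n^{-2\beta/(2\beta+D)}.$$
\item[(b)] Let $D\ge3$ and $n^{1/(2\beta+D)}\le m\le n^{1/(D-2)}$. Put $r=(m^{D-2}/n)^{\beta/(1+\beta)}$. The mixed prior satisfies $\sup_{\mathcal H}R_n\le Cr\log^3(3n)$. Conversely, for $n\ge C$ and every $w>0$, the prior MSB$(wG)$ satisfies $\sup_{\mathcal H}R_n\ge cr/\log^3(3n)$.
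\end{enumerate}
\end{corr}

For $D=1$, the bound does not involve $m$, so the bins may be arbitrarily fine. In (b), the rate $r$ increases from the minimax rate to $1$ as $m$ runs through the stated range. Beyond that range by a logarithmic factor, Corollary \ref{cor_threshold}(b) takes over, since $\lambda\ge4$ and $\E\tau_x\ge(m^D-1)/(4Dm^2)$.

\begin{proof}
The eigenvalues of $-G$ are $4m^2\sum_{l=1}^D\sin^2(\pi k_l/2m)\in[4|k|^2,\pi^2|k|^2]$, for $k\in\{0,\ldots,m-1\}^D$. The normalized eigenfunctions are multiples of $\prod_l\cos(\pi k_l(x_l-1/2)/m)$, with squares at most $2^D$. Hence $d_s\le2^D\sum_ks/(s+4|k|^2)$, and for $s\ge1$,
$$d_s\le C\sqrt s\ \ (D=1),\qquad d_s\le Cs\log(2m)\ \ (D=2),\qquad d_s\le Csm^{D-2}\ \ (D\ge3).$$

Let $p\in\mathcal H$. On each bin, $\phi=\sqrt{p/\mu}$ equals the value of $\sqrt f$ at some point of the bin. So $B\le C$ and $|\phi(x)-\phi(y)|\le C(|x-y|/m)^\beta$. Each coordinate function $u(x)=x_l/m$ has $\langle u,(I-K_s)u\rangle\le\langle u,-Gu\rangle/s\le1/s$. Jensen's inequality then gives $\rho_s(p)\le Cs^{-\beta}$. The upper bounds now follow from Theorem \ref{thm_adapt}. In (a), take $s_k$ of order $n^{2/(2\beta+D)}$. In (b), take $s_k$ of order
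$$s_*=(n/m^{D-2})^{1/(1+\beta)}\in[1,m^2],\qquad\text{for which}\quad r=s_*^{-\beta}=s_*m^{D-2}/n.$$

For the lower bound, write $w=n/s$, and put $s'=\eta s_*/\log^3(3n)$, where $\eta$ is a small constant. Suppose first that $s\ge s'$. Since $K_{s'}(x,x)\ge s'/(s'+|G_{xx}|)$,
$$\ud_s\ge\ud_{s'}\ge\frac{m^Ds'}{s'+2Dm^2}\ge\frac{c\eta\,nr}{\log^3(3n)}.$$
The right side tends to infinity with $n$, as $nr\ge m\ge n^{1/(D+2)}$. Apply Theorem \ref{thm_main}(b) with $p=\mu$.

Suppose now that $s<s'$. Let $j=\lceil\sqrt{s_*}/2\rceil\le m-1$. The density $1+\frac14j^{-\beta}\cos(\pi jt_1)$ satisfies the H\"older condition. Its bin probabilities are $(1+\alpha\chi)\mu$, where $\chi(x)=\cos(\pi j(x_1-1/2)/m)$, $\|\chi\|^2=1/2$, and $cr\le\alpha^2\le Cr$. For the generator $wG$, the eigenvalue of $\chi$ is $\Lambda\ge ns_*/s\ge n\log^3(3n)/\eta$. This generator has dimension $d_s\le d_{s_*}\le Cnr$ and gap at least $4n/s_*\ge4$, so $L_0\le C\log(3n)$. Proposition \ref{prop_bias} gives $\sqrt{R_n}\ge\alpha/4-C\sqrt{\eta r}$, which is at least $c\sqrt r$ for small $\eta$.
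\end{proof}

\textit{Discussion.} In the parametrization of \cite{LS}, a tridiagonal generator with off-diagonal weight $w$ has $s=nm^2/w$. The balance found above is then attained when $w$ is of order $m^2n^{(2\beta-1)/(2\beta+1)}$. The failure in higher dimensions reflects the fact that a single path must carry all the mass of $\nu$. On a transient grid, a walk fast enough to fill the bins evenly has crossed the domain about $m^{D-2}$ times, and that many observations are then needed to move $\nu$ away from $\mu$.

We have not optimized the logarithms, and we do not treat nonreversible generators or smoothness $\beta>1$. The lower bounds concern the posterior distribution. They leave open whether its mean can do better when $D\ge3$.

\section{Proof of Theorem \ref{thm_marginal}}
\label{sec_marginal}

The marginal likelihood is a sum over Hamiltonian paths through the data. We remove one point at a time, and at each step rescale the Green matrix of the remaining points to be doubly stochastic. Such scaling is a known way of estimating permanents \cite{LSW}. For a Green matrix, the scaling function is the square root of a Good--Gaskins estimator, up to normalization, and it obeys a maximum principle. This is what allows the errors to be summed.

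Write $d=d_n$. In Facts 2--4, Proposition \ref{prop_block} and Lemma \ref{lem_stable}, we fix $s\in[1,n]$, and put $g=g_s$ and $\gamma=\max_xg(x,x)$, so that $s\gamma\le d$.

\vskip.1cm
\textit{Fact 1.} The moment formula \cite[Theorem 4]{LS} reads, in our notation,
\begin{equation}\label{moments}
\frac{M(y^n)}{\prod_i\mu_{y_i}}=\sum_z\mu_z\sum_\sigma\prod_{j=1}^ng_j(y_{\sigma_{j+1}},y_{\sigma_j}),
\end{equation}
where $\sigma$ runs over all permutations of $\{1,\ldots,n\}$, and $y_{\sigma_{n+1}}=z$. It also follows from \eqref{occupation} by ordering the $n$ integration times.

\vskip.1cm
\textit{Fact 2.} By \eqref{green}, the matrix $g(x,y)-1/s$ is positive semidefinite, $g\le\gamma$, and $\phi(x)^2\le\gamma\langle\phi,(s-G)\phi\rangle$ for all $\phi$. The strong Markov property at the hitting time of $z$ gives $g(x,y)\ge g(x,z)g(z,y)/g(z,z)$. Hence
$$\Delta(x,y)=\log\big(\gamma/g(x,y)\big)$$
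is nonnegative and symmetric, and satisfies the triangle inequality.

\vskip.1cm
\textit{Fact 3.} For a set $S$ of $k\ge1$ indices, define
\begin{equation}\label{psi}
\Psi_s(S)=\max_{\phi\ge0}\ e^{-\langle\phi,(s-G)\phi\rangle}\prod_{i\in S}\phi(y_i)^2=\max_q\Big(\frac{k}{e(s+J(q))}\Big)^k\prod_{i\in S}\frac{q(y_i)}{\mu_{y_i}},
\end{equation}
and put $\Psi_s(\emptyset)=1$. The second form comes from optimizing over multiples of $\sqrt{q/\mu}$. On the set of real $\phi$ which are positive at the points $y_i$, $i\in S$, the logarithm of the first objective is strictly concave, and tends to $-\infty$ at the boundary and at infinity. Let $k_x=\#\{i\in S:y_i=x\}$. The unique maximizer $\phi_S$ satisfies
\begin{equation}\label{euler}
\phi_S=\sum_{i\in S}\frac{g(\cdot,y_i)}{\phi_S(y_i)},\qquad\text{that is,}\qquad\mu_x\,(s-G)\phi_S(x)=\frac{k_x}{\phi_S(x)}.
\end{equation}
In particular, $\phi_S$ is positive everywhere, and $\langle\phi_S,(s-G)\phi_S\rangle=k$. On the real line, this characterization is due to \cite{MTT}; see also \cite{EL}, where comparison arguments for this estimator are developed.

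\vskip.1cm
\textit{Fact 4.} If $\emptyset\ne S\subseteq S'$, then $\phi_S\le\phi_{S'}$. Indeed, at a positive maximum of $\phi_S-\phi_{S'}$, the function $(s-G)(\phi_S-\phi_{S'})$ would be positive, whereas \eqref{euler} makes it nonpositive. Also, using each maximizer as a trial function in the other problem, we have for $i\in S$
\begin{equation}\label{leader}
\phi_{S\setminus\{i\}}(y_i)^2\le\frac{\Psi_s(S)}{\Psi_s(S\setminus\{i\})}\le\phi_S(y_i)^2,
\end{equation}
where $\phi_\emptyset=0$. This is the `be the leader' comparison of online learning (cf.\ \cite{KV}).

\vskip.1cm
The next proposition estimates a block of factors in \eqref{moments}. Given $0<a_1\le\cdots\le a_k$ and a set $S$ of $k$ indices, let
$$W(S,z)=\sum_\sigma\prod_{j=1}^kg_{a_js}(y_{\sigma_{j+1}},y_{\sigma_j}),$$
where $\sigma$ runs over the orderings of $S$, and $y_{\sigma_{k+1}}=z$. For a smaller set we use the corresponding initial segment of the $a_j$, and $W(\emptyset,z)=1$.

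\begin{prop}\label{prop_block}
For every $z\in\XX$,
\begin{align*}
a_1\cdots a_k\,W(S,z)&\ge e^{-CdL_0^2}\,\Psi_s(S)\quad\text{if all }a_j\in[1,2],\\
a_1\cdots a_k\,W(S,z)&\le e^{CdL_0^2}\,\Psi_s(S)\quad\ \ \text{if all }a_j\in(0,1].
\end{align*}
\end{prop}

\begin{proof}
Let $a\ge1$. By \eqref{convex} and \eqref{euler},
$$\mu_x(as-G)(\phi_S^a)(x)\le a\phi_S(x)^{a-1}\mu_x(s-G)\phi_S(x)=ak_x\phi_S(x)^{a-2}.$$
As $(as-G)^{-1}$ has positive entries, it follows that
\begin{equation}\label{power}
a\sum_{i\in S}g_{as}(z,y_i)\,\phi_S(y_i)^{a-2}\ge\phi_S(z)^a.
\end{equation}
For $a\le1$, the inequality is reversed. Thus one scaling function serves for all the rates in a block.

Now $W(S,z)=\sum_{i\in S}g_{a_ks}(z,y_i)W(S\setminus\{i\},y_i)$. In the first case of the proposition, \eqref{power} therefore gives
$$a_kW(S,z)\ge\phi_S(z)^{a_k}\min_{i\in S}\Big\{\phi_S(y_i)^{2-a_k}\,W(S\setminus\{i\},y_i)\Big\}.$$
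Iterating, we obtain an ordering $z_1,\ldots,z_k$ of the points $(y_i)_{i\in S}$ for which
$$\log\big(a_1\cdots a_kW(S,z)\big)\ \ge\ \Sigma:=\sum_{i=1}^k\Big(a_i\log\phi_i(z_{i+1})+(2-a_i)\log\phi_i(z_i)\Big).$$
Here $z_{k+1}=z$, and $\phi_i$ is the maximizer belonging to $z_1,\ldots,z_i$. In the second case, the same argument with maxima gives an ordering for which the reverse inequality holds. It suffices to show, for every ordering, that $|\Sigma-\log\Psi_s(S)|\le CdL_0^2$.

Put $\eta_i=\log(\phi_i(z_i)/\phi_{i-1}(z_i))\ge0$ for $i\ge2$, and $a_0=0$. Summation by parts gives
$$\Sigma=2\sum_{i=1}^k\log\phi_i(z_i)-\sum_{i=2}^ka_{i-1}\eta_i+\sum_{i=1}^k(a_i-a_{i-1})\log\frac{\phi_k(z)}{\phi_i(z_i)}.$$
For the single point $z_1$, the value of $\Psi_s$ is $\phi_1(z_1)^2/e$. So, by \eqref{leader},
$$0\le2\sum_{i=1}^k\log\phi_i(z_i)-\log\Psi_s(S)\le1+2\sum_{i=2}^k\eta_i.$$
Since the $a_i$ are nondecreasing and at most $2$, Lemma \ref{lem_stable} below completes the proof.
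\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm_marginal}.}
For the upper bound, apply Proposition \ref{prop_block} with $s=k=n$ and $a_j=j/n$. By \eqref{moments} and \eqref{psi},
$$M(y^n)\le e^{CdL_0^2}\,\frac{(n/e)^n}{n!}\,\max_q\ \big(1+J(q)/n\big)^{-n}\prod_iq(y_i),$$
and $(n/e)^n\le n!$.

For the lower bound, fix $q$. Divide the positions $1,\ldots,n$ into the blocks $I_b=\{j\le n:2^b\le j<2^{b+1}\}$, for $0\le b\le\log_2n$, of sizes $k_b\le2^b$. There are $n!/\prod_bk_b!$ ways to assign sets $S_b$ of indices, of these sizes, to the blocks. Fix one assignment. In block $b$, apply Proposition \ref{prop_block} with $s=2^b$ and multipliers $j/2^b$, $j\in I_b$. By \eqref{psi}, whatever the point from which the block is entered, the sum over its orderings is at least
$$e^{-CdL_0^2}\,\frac{(k_b/e)^{k_b}}{\prod_{j\in I_b}j}\,\big(1+2^{-b}J(q)\big)^{-k_b}\prod_{i\in S_b}\frac{q(y_i)}{\mu_{y_i}}.$$
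Use these bounds successively for $b=0,1,\ldots$ in \eqref{moments}, and then sum over the assignments. The factors $j$ cancel $n!$, and $(1+2^{-b}J(q))^{-k_b}\ge e^{-J(q)}$. Hence
$$M(y^n)\ge\prod_iq(y_i)\ \prod_b\Big(\frac{(k_b/e)^{k_b}}{k_b!}\,e^{-J(q)-CdL_0^2}\Big).$$
There are at most $\log_2(2n)$ blocks, and $k!\le e\sqrt k\,(k/e)^k$. The lower bound follows. \qed

\medskip
It remains to show that the maximizers are stable, in whatever order the points are added.

\begin{lemma}\label{lem_stable}
Let $z_1,\ldots,z_k\in\XX$, where $k\le n$, and let $\phi_i$ be the maximizer belonging to $z_1,\ldots,z_i$. Then all the numbers $\log\phi_i(x)$ lie in one interval of length $9dL_0$, and
$$\sum_{i=2}^k\eta_i\le CdL_0^2,\qquad\text{where }\ \eta_i=\log\frac{\phi_i(z_i)}{\phi_{i-1}(z_i)}.$$
\end{lemma}

\begin{proof}
\textit{Step 1.} We claim that every list of $r\ge2$ states, repetitions allowed, has two entries $x,y$ with
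\begin{equation}\label{packing}
\Delta(x,y)\le2L_0+12dL_0/r.
\end{equation}
Choose a maximal set of states, called centers, such that $g\le1/(2s)$ between any two distinct ones. If there are $l$ centers, summing $g$ over all pairs of them and using Fact 2 gives $l^2/s\le l\gamma+l^2/(2s)$. So $l\le2d$. By maximality, we can assign to each $x$ a center $o(x)$ with $g(x,o(x))>1/(2s)$, each center being assigned to itself. Then $\Delta(x,o(x))\le\log(2d)\le L_0$.

For a nonempty proper subset $A\subset\XX$, expanding $\one_A$ in eigenfunctions gives
$$\sum_{x\in A,\,y\notin A}\mu_x\mu_y\,g(x,y)\ge\mu(A)\mu(A^c)\Big(\frac1s-\frac1{s+\lambda}\Big).$$
Hence some $x\in A$ and $y\notin A$ have $\Delta(x,y)\le\log(d(1+s/\lambda))\le L_0$. Take for $A$ the preimage under $o$ of any nonempty proper set of centers. We see that the graph which joins centers at distance at most $3L_0$ is connected.

Traversing a spanning tree twice gives a closed walk through all the centers, of length at most $12dL_0$. With a detour of length at most $2L_0$ to each entry of the list, we get a cyclic ordering of the list of total length at most $12dL_0+2rL_0$. Its shortest step satisfies \eqref{packing}.

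In particular, taking $r=2$ gives $\Delta\le8dL_0$ everywhere. The maximizer for a single point $z$ is $g(\cdot,z)/\sqrt{g(z,z)}$. So, by Facts 2--4,
\begin{equation}\label{range}
\sqrt\gamma\,e^{-\Delta(x,z_j)}\le\phi_i(x)\le\sqrt{n\gamma}\qquad\text{for }j\le i.
\end{equation}
This proves the first assertion.

\vskip.1cm
\textit{Step 2.} Put $b_i=\gamma/\phi_i(z_i)^2$. We claim that the $r$th largest $b_i$ is at most $ed/r$. Let $A$ be a set of $r$ indices with $b_i\ge b$, and add only these points, in their given order. By monotonicity, the maximizer just after $z_i$ is added is at most $\phi_i$. So \eqref{leader} gives $\Psi_s(A)\le(\gamma/b)^r$. On the other hand, taking $q=\mu$ in \eqref{psi} gives $\Psi_s(A)\ge(r/(es))^r$. Thus $b\le es\gamma/r\le ed/r$, as claimed.

Next, for $i\ge2$, \eqref{euler} and $\phi_i\ge\phi_{i-1}$ give
$$\phi_i(z_i)=\frac{g(z_i,z_i)}{\phi_i(z_i)}+\sum_{j<i}\frac{g(z_i,z_j)}{\phi_i(z_j)}\le b_i\phi_i(z_i)+\phi_{i-1}(z_i).$$
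If $b_i\le1/2$, it follows that $\eta_i\le-\log(1-b_i)\le2b_i$. These indices contribute at most $2ed(1+\log n)$ to $\sum\eta_i$.

\vskip.1cm
\textit{Step 3.} At most $2ed$ indices have $b_i>1/2$. For each such $i\ge2$, \eqref{range} gives $\eta_i\le1+\Delta_i$, where $\Delta_i=\min_{j<i}\Delta(z_i,z_j)$. We bound these distances as in the analysis of greedy Steiner trees (cf.\ \cite{IW}). If $r$ indices have $\Delta_i\ge t$, the corresponding points together with $z_1$ form a list of $r+1$ states at mutual distances at least $t$. By \eqref{packing}, the $r$th largest $\Delta_i$ is therefore at most $2L_0+12dL_0/(r+1)$. So the indices with $b_i>1/2$ contribute at most $2ed(1+2L_0)+12dL_0\log n$. Since $1+\log n\le L_0$, the lemma is proved.
\end{proof}

\section{Proof of Theorem \ref{thm_main}(b)}
\label{sec_lower}

We reveal more than the data, and show that $\nu$ still fluctuates. What remains random is the time spent at a state on each passage through it.

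Let $U_1,\ldots,U_n$ be i.i.d.\ standard exponential times, independent of $Z$, and put $Y_i=Z_{U_i}$. By \eqref{occupation}, this realizes the joint law of $\nu$ and the data. Merge the $U_i$ with an independent Poisson process of rate $n+1$, to get times $t_1<t_2<\cdots$, and put $t_0=0$. Let $\mathcal S$ be the $\sigma$-field which records the states $Z_{t_l}$ and, for each $l$, which $U_i$ (if any) equals $t_l$. It does not record the times themselves. Write $\EE$ for expectation given $\mathcal S$, and $h=h(\nu,p)$. Since $Y^n$ is $\mathcal S$-measurable, it suffices to bound $\EE h^2$ from below.

Given $\mathcal S$, the pieces of path on the intervals $[t_{l-1},t_l]$ are independent. The $l$th piece is the chain run for an independent exponential time of rate $r_l$, conditioned on its endpoints. Here $r_l\in[n+1,2n+1]$ is $n+1$ plus the number of $U_i$ exceeding $t_{l-1}$.

Fix $x$. Put $d\ell_t=\one(Z_t=x)\,dt/\mu_x$, and
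$$f=\frac{\nu(x)}{\mu_x}=\int_0^\infty e^{-t}d\ell_t,\qquad V=\int_0^\infty e^{-2t}d\ell_t.$$
Let $\tau_l$ now denote the first time in the $l$th piece at which $Z$ is at $x$. Pieces which miss $x$ contribute zero to all the sums below. Given the past at $\tau_l$, the rest of the piece is a path $\omega$ from $x$ to $Z_{t_l}$ of the same kind, independent of the later pieces. Denote expectation for it by $\BB$, its duration by $\zeta$, and the part of it after time $t$ by $\vartheta_t\omega$. The Markov property and the lack of memory of the exponential time give, for $Q\ge0$ and $a>-r_l$,
\begin{equation}\label{loop}
\BB\Big[\int_0^\zeta e^{-at}Q(\vartheta_t\omega)\,d\ell_t\Big]=g_{r_l+a}(x,x)\,\BB[Q].
\end{equation}

Put $\gamma_l=g_{r_l}(x,x)$, $b_l=\int_{\tau_l}^{t_l}d\ell_t$ and $\xi_l=\int_{\tau_l}^{t_l}e^{-(t-\tau_l)}d\ell_t$. In \eqref{loop}, take first $Q=1$, and then $Q$ equal to the total local time. This shows that, given the past at $\tau_l$, the ratio $b_l/\gamma_l$ has mean $1$ and variance $1$, and that $\xi_l$ has mean $g_{r_l+1}(x,x)$. As $sg_s(x,x)$ is nondecreasing, this last mean is at least $\gamma_l/2$, and also at least $\ud_n/(4n)$. Since $f=\sum_le^{-\tau_l}\xi_l$, we get
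\begin{equation}\label{visits}
\EE\sum_le^{-\tau_l}\gamma_l\le2\,\EE f,\qquad\EE\sum_le^{-\tau_l}\le\frac{4n}{\ud_n}\,\EE f.
\end{equation}
In particular, the sum of martingale differences $X=\sum_le^{-\tau_l}(b_l/\gamma_l-1)$ satisfies
\begin{equation}\label{score}
\EE X=0,\qquad\EE X^2\le\frac{4n}{\ud_n}\,\EE f.
\end{equation}

We now bound from below the covariance of $X$ with $F(f)$, where $F(u)=u/(u+B)$. This function is increasing and concave, and satisfies
$$F'\le\frac1B,\qquad uF'(u)\le1,\qquad F'\ge\frac1{25B}\text{ on }[0,4B],\qquad|F(u)-F(u')|\le\frac{|\sqrt u-\sqrt{u'}|}{\sqrt B}.$$
For $t\in[\tau_l,t_l]$ with $Z_t=x$, let $f^{(t)}$ be the value of $f$ after the loop $[\tau_l,t)$ is cut out of the path. Thus
$$f-f^{(t)}=\int_{\tau_l}^te^{-u}d\ell_u-(e^{t-\tau_l}-1)\int_t^\infty e^{-u}d\ell_u.$$
Given the past at $\tau_l$ and the later pieces, $F(f)$ is a function of $\omega$, and $F(f^{(t)})$ is the same function of $\vartheta_{t-\tau_l}\omega$. So \eqref{loop} with $a=0$ yields
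$$\EE[XF(f)]=\sum_l\EE\Big[\frac{e^{-\tau_l}}{\gamma_l}\int_{\tau_l}^{t_l}\big(F(f)-F(f^{(t)})\big)\,d\ell_t\Big].$$
By concavity and $fF'(f)\le1$,
$$F(f)-F(f^{(t)})\ge F'(f)\int_{\tau_l}^te^{-u}d\ell_u-(e^{t-\tau_l}-1).$$
The integral of the first term against $d\ell_t$ is at least $F'(f)e^{-\tau_l}\xi_l^2/2$. By \eqref{loop}, the integral of $e^{t-\tau_l}-1$ has conditional mean $g_{r_l-1}(x,x)-\gamma_l\le\gamma_l/(r_l-1)\le\gamma_l/n$. Therefore
$$\EE[XF(f)]\ge\EE\Big[F'(f)\sum_le^{-2\tau_l}\frac{\xi_l^2}{2\gamma_l}\Big]-\frac1n\,\EE\sum_le^{-\tau_l}.$$
Let $\epsilon=1/200$. We have $\xi_l^2/(2\gamma_l)\ge\epsilon\xi_l-\epsilon^2\gamma_l/2$ and $\sum_le^{-2\tau_l}\xi_l\ge V$. With \eqref{visits}, this gives
\begin{equation}\label{covariance}
\EE[XF(f)]\ge\epsilon\,\EE[F'(f)V]-\Big(\frac{\epsilon^2}B+\frac4{\ud_n}\Big)\EE f.
\end{equation}

Finally, restore the dependence on $x$ and average over $\mu$. We have $\sum_x\mu_xf_x=1$, $\sum_x\mu_xV_x=1/2$ and $V_x\le f_x$. Where $f_x>4B$, we have $f_x\le4(\sqrt{f_x}-\sqrt{p(x)/\mu_x})^2$. Hence
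$$\sum_x\mu_xF'(f_x)V_x\ge\frac{1/2-4h^2}{25B}.$$
Take $C_0=8/\epsilon^2$. If $\EE h^2>1/16$, there is nothing to prove. Otherwise, \eqref{covariance}, \eqref{score} and the Cauchy--Schwarz inequality give
$$\frac{\epsilon^2}{2B}\le\sum_x\mu_x\,\EE\Big[X_x\big(F(f_x)-F(p(x)/\mu_x)\big)\Big]\le\Big(\frac{4n}{\ud_n}\Big)^{1/2}\Big(\frac{\EE h^2}B\Big)^{1/2}.$$
That is, $\EE h^2\ge\epsilon^4\ud_n/(16Bn)$, as required. \qed

\end{document}
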